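# The Exact Price of Stepsize Misspecification in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Attia and Koren (2025) showed that annealing protects the last iterate of SGD from an overestimated learning rate: under polynomial decay of degree $p$, an overestimate by a factor $\rho$ costs at most $O(\rho^{1/(2p+1)})$. We determine how much protection a schedule can give. For every annealed schedule we find the exact leading term of the worst-case error. We then optimize over all predetermined stepsize sequences, monotone or not. If the scale is known only up to a factor $P\ge 3.51$, the best possible error after $T\gg\ln P$ steps is
$$(1+o(1))\,\frac{DG}{\sqrt T}\sqrt{\tfrac14\ln P+0.9442\ldots},$$
where $D$ is the diameter and $G^2$ bounds the second moment of the gradients. An explicit schedule attains this error. When no bound on $\rho$ is available, a non-decreasing overhead $C(\rho)$ is achievable up to a constant if and only if $\int_1^\infty d\rho/(\rho\, C(\rho)^2)<\infty$. All the lower bounds come from one construction with a linear objective.

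## 1 Introduction

The stepsizes of Stochastic Gradient Descent (SGD) are usually chosen as a fixed shape times a scale. The best scale depends on unknown problem parameters, and a grid search locates it only up to the ratio between adjacent grid points. A shape should therefore be judged by its performance over a range of scales.

Attia and Koren (2025) developed this point of view for convex problems on a domain of diameter $D$. Consider stepsizes
$$\eta_t=\frac{\gamma D}{G\sqrt T}\,h\Big(\frac{t-1}{T}\Big),\tag{1}$$
where $h$ is $p$-Lipschitz and decreases to $h(1)=0$. Define
$$H(\tau)=\int_\tau^1h,\qquad Q(\tau)=\int_\tau^1\frac{h^2}{H},\qquad \Psi_h(\gamma)=\frac14\inf_{\tau\in[0,1)}\Big\{\frac1{\gamma H(\tau)}+\gamma Q(\tau)\Big\}.$$
In this notation, their main theorem bounds the expected last-iterate error by
$$\frac{DG}{\sqrt T}\Big(4\Psi_h(2\gamma)+O(p\gamma/T)\Big),\tag{2}$$
and their misspecification factor is $\rho=2\gamma\sqrt{H(0)Q(0)}\ge1$. For $h(u)=(1-u)^p$ the bound grows as $\rho^{1/(2p+1)}$. They also observe that a degree $p\approx\ln\rho$, chosen with knowledge of $\rho$, gives an overhead of $O(\sqrt{\ln\rho})$.

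These upper bounds leave three questions open. What is the true error of a given schedule? Which schedule is the most robust? What is possible when $\rho$ is not bounded in advance? We answer all three.

### 1.1 Summary of contributions

- **The exact error of every annealed schedule (Theorem 1).** The worst-case error of (1) is $(\Psi_h(\gamma)+o(1))DG/\sqrt T$. The upper bound is non-asymptotic and sharpens (2). The lower bound shows that the exponent $1/(2p+1)$, and the exponent $1/5$ for cosine annealing, cannot be reduced.

- **The most robust schedule (Theorem 2).** Over all stepsize sequences, the smallest coefficient of $DG/\sqrt T$ that can be guaranteed for all $\rho\in[1,P]$ is asymptotically $\sqrt{\kappa(P)}$, where $\kappa(P)=\frac14\ln P+0.9442\ldots$ for $P\ge3.51$. This coefficient is $1.23$ for $P=10$, $1.45$ for $P=100$ and $2.10$ for $P=10^6$. For $P=100$, the polynomial-decay guarantee of Attia and Koren exceeds $8$ for every degree.

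- **Unbounded misspecification (Theorem 3).** A Kraft-type inequality describes the achievable overheads up to absolute constants. In particular, a single schedule has overhead $O(\sqrt{\ln\rho}\,\ln\ln\rho)$ for all large $\rho$ simultaneously, and no schedule has overhead $O(\sqrt{\ln\rho\,\ln\ln\rho})$.

- **Smooth objectives (Theorem 4).** The constants $\Psi_h(\gamma)$ and $\sqrt{\kappa(P)}$ are also exact in the smooth, bounded-variance setting.

### 1.2 Overview of approach and key ideas

The bound (2) is obtained by discarding the early, overly large steps and analyzing the best suffix of the run. We show that this loses nothing to leading order. To do so we need an instance on which SGD is still at distance $D$ from the minimizer when the best suffix begins, although the gradient has been pulling it inward during all earlier steps.

We place the minimizer at the apex of a narrow cone. Noise in a fresh direction moves the iterate off the cone, and the projection returns it to a point farther from the apex. Large steps can cancel the gradient drift in this way, while the narrow opening keeps the diameter under control. During the suffix, the noise is sent to other coordinates, where it raises the objective. A rearrangement inequality then reduces the resulting bound for an arbitrary sequence to the bound for its sorted version.

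With matching bounds in hand, schedule design becomes a one-dimensional variational problem. We solve it explicitly and certify optimality with a measure on the unknown scale.

### 1.3 Additional related work

**Exact last-iterate analysis.** Zamani and Glineur (2025) found exact rates for the subgradient method and showed that tuned linear decay is optimal. Our Lemma 1 is a stochastic form of their key lemma, and our upper bounds combine it with the suffix argument of Attia and Koren. Grimmer and Shen (2026) and Condat and Richtárik (2026) computed the exact worst case of smooth and proximal SGD for short-step schedules, given a bound on the *initial distance*. To leading order, their formulas are the $\tau=0$ term in $\Psi_h$, which grows linearly in $\gamma$. They do not address the effect of a bounded domain or an uncertain scale.

**Lower bounds.** The device of giving each step its own coordinate, on which the objective has a small slope, appears in Harvey et al. (2019) and in the anytime lower bound of Kornowski and Shamir (2026). The slopes we use on the suffix are continuous versions of those in Grimmer and Shen. The new parts of our construction are the cone, the lossless control of the diameter, and the reduction to sorted sequences.

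**Other routes to robustness.** Geometrically decaying stepsizes were studied for least squares by Ge et al. (2019) and for noise adaptivity by Li et al. (2021). Carmon and Hinder (2024) proved a square-root-logarithmic price, for all algorithms, when the distance to the optimum is unknown. The obstruction here is different. On a known bounded domain, AdaGrad-type stepsizes with averaging (Duchi et al., 2011) adapt to $G$ at constant cost, so the price we compute is that of using a predetermined schedule and its last iterate.

## 2 Preliminaries

### 2.1 Problem setup

An instance consists of a closed convex set $X\subset\mathbb R^d$ of diameter at most $D$, a convex $f:X\to\mathbb R$, a point $x_1\in X$, and an oracle $g$ with $\mathbb E g(x)\in\partial f(x)$ and $\mathbb E\|g(x)\|^2\le G^2$. Given positive stepsizes $\boldsymbol\eta=(\eta_1,\dots,\eta_T)$, SGD computes $x_{t+1}=\Pi_X(x_t-\eta_tg(x_t))$, with fresh randomness in each call.

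Let $R(\boldsymbol\eta;D,G)$ be the supremum of $\mathbb E f(x_{T+1})-\min_Xf$ over all instances in all dimensions, and put $r(\boldsymbol\eta)=R(\boldsymbol\eta;1,1)$. Rescaling the domain and the objective gives
$$R(\boldsymbol\eta;D,G)=DG\cdot r(G\boldsymbol\eta/D).\tag{3}$$
Since $f$ is $G$-Lipschitz, $r\le1$. By (3), misjudging $D/G$ by a factor $\rho$ amounts to replacing $r(\boldsymbol\eta)$ with $r(\rho\boldsymbol\eta)$.

**Annealed schedules.** Following Attia and Koren, we call $h:[0,1]\to[0,1]$ *annealed* if it is non-increasing, differentiable and $p$-Lipschitz, and vanishes exactly at $1$. We use their inequality
$$h(u)^2=\int_u^1 2h\,(-h')\le 2pH(u).\tag{4}$$

**Profiles.** Let $S_t=\sum_{j\ge t}\eta_j$, with $S_{T+1}=0$, and let $I_t=(S_{t+1},S_t]$. The *profile* of $\boldsymbol\eta$ is the function on $(0,S_1]$ with $\eta(s)=\eta_t$ for $s\in I_t$. The *sorted profile* $\bar\eta$ is the profile of the same stepsizes arranged in non-increasing order. It is the non-decreasing rearrangement of $\eta(\cdot)$, and
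$$\int_0^{S_1}\frac{ds}{\bar\eta(s)}=T.\tag{5}$$

### 2.2 Convergence analysis with stepsize schedules

The following lemma is due to Zamani and Glineur (2025) for exact subgradients. We include a short proof for stochastic ones.

**Lemma 1.** *Let $V_1>\dots>V_{T+1}>V_{T+2}=0$ and $\eta_t=V_{t+1}(V_t-V_{t+1})$ for $t\le T$. For all $\lambda>0$ and $1\le k\le T+1$,*
$$\lambda\, r(\boldsymbol\eta/\lambda)\le\frac{\lambda^2}{2V_k^2}+\frac12\sum_{t=k}^{T+1}(V_t-V_{t+1})^2 .$$

*Proof.* The left side equals $R(\boldsymbol\eta;\lambda,1)$. Put $N_k=\frac12\sum_{t\ge k}(V_t-V_{t+1})^2$. It suffices to show that for every $z\in X$ determined before the $k$-th oracle call,
$$\mathbb E[f(x_{T+1})-f(z)]\le \frac{\mathbb E\|x_k-z\|^2}{2V_k^2}+N_k.$$
For $k=T+1$ this follows from Lipschitz continuity and the AM–GM inequality.

Assume the claim for $k+1$. Let $a=\eta_k/V_{k+1}^2=V_k/V_{k+1}-1$ and $z'=(z+ax_k)/(1+a)$. The standard one-step inequality is
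$$\mathbb E\|x_{k+1}-z'\|^2\le\mathbb E\|x_k-z'\|^2-2\eta_k\mathbb E[f(x_k)-f(z')]+\eta_k^2.$$
Combining it with the claim for $k+1$ at $z'$ gives
$$\mathbb Ef(x_{T+1})\le\mathbb E[(1+a)f(z')-af(x_k)]+\frac{\mathbb E\|x_k-z\|^2}{2V_k^2}+N_k.$$
By convexity, $(1+a)f(z')-af(x_k)\le f(z)$. ∎

## 3 Convex and Lipschitz setting

Our first result replaces (2) with the exact leading term.

**Theorem 1.** *Let $h$ be annealed and $p$-Lipschitz, let $\gamma>0$, and let $\boldsymbol\eta$ be given by (1). For every $T$ and $\epsilon\in(0,1]$,*
$$\frac{\sqrt T}{DG}R(\boldsymbol\eta;D,G)\le(1+\epsilon)\Psi_h(\gamma)+\frac{4p\gamma}{\epsilon T}.$$
*Moreover, the left side converges to $\Psi_h(\gamma)$ as $T\to\infty$.*

The proof is in Section 3.1. We first evaluate the formula for the standard schedules.

**Corollary 1.** *For $h(u)=(1-u)^p$ with $p\ge1$, and $\gamma\ge\sqrt{p+1}$,*
$$\Psi_h(\gamma)=\frac{2p+1}{4p}\,\big((p+1)^p\gamma\big)^{1/(2p+1)}.$$
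*For $h(u)=\frac12(1+\cos\pi u)$, we have $\Psi_h(\gamma)\sim\frac58(9\pi^2\gamma/4)^{1/5}$ as $\gamma\to\infty$.*

*Proof.* With $v=1-\tau$, the expression to minimize in the first case is $\frac{p+1}{\gamma v^{p+1}}+\frac{(p+1)\gamma v^p}{p}$. Its minimizer satisfies $v^{2p+1}=(p+1)/\gamma^2\le1$, and substituting gives the formula.

For the cosine schedule, $h(u)\sim\frac{\pi^2}4(1-u)^2$ as $u\to1$. Hence $\Psi_h(\gamma)=O(\gamma^{1/5})$, which forces the minimizing $\tau$ to tend to $1$. The asymptotics therefore agree with the case $p=2$ at scale $\pi^2\gamma/4$. ∎

### 3.1 Proof of Theorem 1

All lower bounds in this paper rest on the next lemma, proved in Section 3.2. It places no restriction on the sizes or the order of the steps.

**Lemma 2.** *Let $\boldsymbol\eta$ be any positive sequence and let $b\ge1$. Define*
$$S=\sup\{s\in(0,S_1]:(s+b)\bar\eta(s)\le1\},$$
*with $\sup\emptyset=0$. Then*
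$$r(\boldsymbol\eta)\ge\frac1{4(1+25/b)}\Big(\frac1{S+b}+\int_0^S\frac{\bar\eta(s)}{s+b}\,ds\Big).$$
*The bound is witnessed by a linear objective.*

*Proof of Theorem 1.* By (3), take $D=G=1$. Write $\eta=\gamma/\sqrt T$ and $u_t=(t-1)/T$. Since $h$ is non-increasing, $S_t\ge\eta TH(u_t)$.

**Upper bound.** Let $a=2p\eta/(\epsilon T)$, $V_{T+1}=\sqrt{2a}$ and $V_t=V_{t+1}+\eta_t/V_{t+1}$. Then $V_t^2\ge2(a+S_t)$. Fix $\tau\in[0,1)$ and set $k=\lfloor\tau T\rfloor+1$. Lemma 1 gives
$$r(\boldsymbol\eta)\le\frac1{4\eta TH(\tau)}+a+\frac14\sum_{t=k}^T\frac{\eta_t^2}{a+S_{t+1}}.$$
By (4), $\sqrt H$ is $\sqrt{p/2}$-Lipschitz. So for $u\in[u_t-1/T,u_t]\cap[0,1]$,
$$H(u)\le\Big(\sqrt{H(u_{t+1})}+\frac{\sqrt{2p}}T\Big)^2\le(1+\epsilon)\frac{S_{t+1}+a}{\eta T},$$
and hence
$$\frac{\eta_t^2}{a+S_{t+1}}\le(1+\epsilon)\frac\eta T\,\frac{h(u)^2}{H(u)}.$$
By (4), the terms $t=k$ and $t=k+1$ are each at most $4p\eta/T$. For $t\ge k+2$, average over $u\in[u_{t-1},u_t]\subset[\tau,1]$. These terms sum to at most $(1+\epsilon)\eta Q(\tau)$. Taking the infimum over $\tau$ proves the upper bound.

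**Lower bound.** The steps are already sorted. Let $h_T(u)=h(\lfloor uT\rfloor/T)\ge h(u)$, and note that $\int_u^1h_T\le H(u)+1/T$. Apply Lemma 2 with $b=T^{1/4}$ and substitute $s=\eta T\int_u^1h_T$. With $\delta=1/T+b/(\eta T)$, this yields
$$\sqrt T\,r(\boldsymbol\eta)\ge\frac1{4(1+25/b)}\min_{\tau\in[0,1]}\Big\{\frac1{\gamma(H(\tau)+\delta)}+\gamma\int_\tau^1\frac{h^2}{H+\delta}\Big\}.$$
As $T\to\infty$ we have $\delta\downarrow0$. The functions in braces are continuous on a compact interval, and they increase pointwise to $1/(\gamma H)+\gamma Q$, interpreted as $+\infty$ at $\tau=1$. Their minima therefore converge to $4\Psi_h(\gamma)$. Together with the upper bound for $\epsilon=T^{-1/2}$, this proves the limit. ∎

### 3.2 Proof of Lemma 2

**Parameters.** Put $\theta=1/(S+b)\le1/b$. Since $\bar\eta$ is non-decreasing, the definition of $S$ implies
$$\bar\eta\le\theta\ \text{ on }(0,S),\qquad\bar\eta\ge\theta\ \text{ on }(S,S_1].\tag{6}$$
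Let $\theta_t=\min(\eta_t,\theta)$ and $\vartheta(s)=\min(\eta(s),\theta)$. Split each step as $\eta_t=a_t+a_t'$, where $a_t=|I_t\cap(0,S)|$. Define
$$\omega_t=a_t+a_t'(1-\theta_t/\theta),\qquad W=b+\sum_t\omega_t=\frac1\theta+\int_S^{S_1}\Big(1-\frac{\vartheta(s)}\theta\Big)ds,\qquad\mu=\frac1{2W}\le\frac\theta2,$$
$$\ell_t=\frac12+\mu\Big(b+\sum_{j\ge t}\omega_j\Big),\qquad d_t=\frac{\mu a_t'\theta_t}\theta\le\frac{a_t'\theta_t}2,\qquad z_t=\sqrt{2\ell_td_t+16d_t^2}.$$
Then $1=\ell_1\ge\dots\ge\ell_{T+1}\ge\frac12$ and $\ell_{t+1}=\ell_t-\mu\eta_t+d_t$. On $(0,S)$ define
$$m(s)=\frac{\sqrt{\vartheta(s)}}{2(s+b)},\qquad U_t(s)=m(s)(s+S_t+2b).$$
We have $U_{t+1}=U_t-\eta_tm$, and $\|m\|_{L^2}^2\le\theta/(4b)\le1/(4b^2)$.

**The process.** Let $n=\lceil b\rceil+1$. We work with points
$$x=(\zeta,\xi,w)\in\mathbb R\times\mathbb R^{1+nT}\times L^2(0,S)^n.$$
The middle factor has orthonormal basis $e_0$ and $e_{t,i}$, for $t\le T$ and $i\le n$. Only finitely many iterates and oracle values will occur, so restricting to their span gives a finite-dimensional instance.

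Let $\psi=\arcsin\frac14$, and define
$$\mathcal C=\{\xi\ge0,\ \|\xi\|\le\zeta\tan\psi,\ w\ge0\},\qquad c=\big(\mu/\cos\psi,\ 0,\ (m,\dots,m)\big),\qquad f(x)=\langle c,x\rangle.$$
The set $\mathcal C$ is a closed convex cone, and $f\ge0=f(0)$ on it.

Let $\nu_{t,i}$ have $\zeta$-component $0$ and $\xi$-component $(z_t/\eta_t)e_{t,i}$. Its $w$-component is $(U_{t+1}/\eta_t+m)\mathbf 1_{I_t}$ in copy $i$ of $L^2(0,S)$, and zero in the other copies. At step $t$, draw $i_t$ uniformly from $\{1,\dots,n\}$ and set
$$g_t=c-\nu_{t,i_t}+\frac1{n-1}\sum_{i\ne i_t}\nu_{t,i},\qquad x_{t+1}=\Pi_{\mathcal C}(x_t-\eta_tg_t).$$
The starting point is $x_1=(\cos\psi,\frac14e_0,0)$. Clearly $\mathbb Eg_t=c$.

**Trajectories.** We claim that $x_t=(\ell_t\cos\psi,\xi_t,w_t)$, where

- $\xi_t\ge0$ has norm $\ell_t/4$ and is supported on $e_0$ and the $e_{j,i}$ with $j<t$;
- $w_t$ equals $U_t$ on $I_j\cap(0,S)$ in copy $i_j$, for each $j<t$, and vanishes elsewhere.

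This holds at $t=1$. Assume it at $t$, and write $x_t-\eta_tg_t=(\zeta',\xi',w')$. The projection replaces $w'$ by its positive part. On the old support, $w'=U_t-\eta_tm=U_{t+1}$. On $I_t$ in copy $i_t$, we also have $w'=U_{t+1}$. Elsewhere $w'\le0$. So $w_{t+1}$ has the claimed form.

Next, $\zeta'=\ell_t\cos\psi-\mu\eta_t/\cos\psi$, and the positive part of $\xi'$ is $\xi'_+=\xi_t+z_te_{t,i_t}$. By the choice of $z_t$,
$$\|\xi'_+\|=\ell_t/4+4d_t\ge\zeta'\tan\psi.$$
For $\xi\ge0$ we have $\|\xi-\xi'\|^2\ge\|\xi-\xi'_+\|^2+\|\xi'_-\|^2$, with equality when $\xi$ is a multiple of $\xi'_+$. It therefore suffices to project $(\zeta',\xi'_+)$ onto the circular cone $\|\xi\|\le\zeta\tan\psi$. That projection lies on the ray through $(\cos\psi,\frac14\xi'_+/\|\xi'_+\|)$, and its length is
$$\zeta'\cos\psi+\tfrac14\|\xi'_+\|=\ell_t-\mu\eta_t+d_t=\ell_{t+1}>0.$$
This proves the claim.

Let $X\subset\mathcal C$ be the convex hull of $0$ and all reachable points. Every projection computed above lies in $X$, so it is also the projection onto $X$.

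For each $t$, at least one of $a_t$ and $z_t$ is positive. Thus $x_{t+1}$ is nonzero in the coordinates belonging to step $t$, where all points reachable at earlier times vanish. A reachable point therefore determines its time index, and the $g_t$ define an oracle that depends only on the query point. At all other points, let the oracle return $c$.

**Diameter.** If $S_t>S$, then $w_t=0$ and $\|x_t\|=\ell_t\le1$. If $S_t\le S$, put $v=\theta(S_t+b)\in(0,1]$. Then $\ell_t=\frac12+\mu v/\theta\le(1+v)/2$, and
$$\|w_t\|^2=\int_{S_t}^SU_t^2\le\frac14\int_v^1\Big(1+\frac vx\Big)^2dx=\frac14\Big(1-v^2+2v\ln\frac1v\Big).\tag{7}$$
Hence $\|x_t\|^2\le\frac12(1+v+v\ln\frac1v)\le1$.

Now take two reachable points $x,\tilde x$, possibly on different trajectories. Their coordinates are nonnegative, so
$$\|x-\tilde x\|^2\le(\ell-\tilde\ell)^2+\tfrac18+\|w\|^2+\|\tilde w\|^2.$$
If both have $S_t\le S$, then $(\ell-\tilde\ell)^2\le(v^2+\tilde v^2)/4$. By (7) and $v\ln(1/v)\le1/e$, the right side is at most $\frac58+\frac1e<1$. Otherwise one of $w,\tilde w$ vanishes, and the right side is at most $\frac14+\frac18+\frac14(1+\frac2e)<1$. So $X$ has diameter at most $1$.

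**Second moment.** On $I_t\cap(0,S)$ we have $U_{t+1}^2\le\theta_t$. Therefore
$$z_t^2+\int_{I_t\cap(0,S)}U_{t+1}^2\le\theta_ta_t'+4(\theta_ta_t')^2+\theta_ta_t\le\eta_t^2(1+4\theta^2).$$
It follows that $\|\nu_{t,i}\|\le\sqrt{1+4\theta^2}+\|m\|\le1+2.5/b$. Since $n\le3b$, we also have $\|c\|^2\le\frac4{15b^2}+\frac3{4b}\le1.1/b$. The vectors $\nu_{t,i}$ are orthogonal, so
$$\mathbb E\|g_t\|^2=\|c\|^2+\frac n{n-1}\|\nu_{t,1}\|^2\le\frac{1.1}b+\Big(1+\frac1b\Big)\Big(1+\frac{2.5}b\Big)^2\le1+\frac{25}b=:K^2.$$

**Final value.** On every trajectory,
$$4f(x_{T+1})=4\mu\ell_{T+1}+4\int_0^SmU_{T+1}\ge\frac1W+\int_0^S\frac{\vartheta(s)}{s+b}\,ds.$$
By convexity, $1/W\ge\theta-\theta^2(W-1/\theta)=\theta-\theta\int_S^{S_1}(\theta-\vartheta)$. Thus
$$4f(x_{T+1})\ge\theta+\int_0^S\frac{\theta\,ds}{s+b}-\int_0^{S_1}\frac{(\theta-\eta(s))_+}{\min(s,S)+b}\,ds.$$
The weight $1/(\min(s,S)+b)$ is non-increasing, and $(\theta-\bar\eta)_+$ is the non-increasing rearrangement of $(\theta-\eta(\cdot))_+$. By the Hardy–Littlewood inequality, replacing $\eta(\cdot)$ with $\bar\eta$ can only increase the last integral. Using (6), we obtain
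$$4f(x_{T+1})\ge\theta+\int_0^S\frac{\bar\eta(s)}{s+b}\,ds.$$
Finally, $\mathbb Ef(x_{T+1})\le R(\boldsymbol\eta;K,K)=K^2r(\boldsymbol\eta)$ by (3). ∎

**Remark.** The bound also holds with exact subgradients of a nonsmooth objective. Take $n=1$ and $g_t=c-\nu_{t,1}$, and add $(1+2.5/b)\|(\xi_-,w_-)\|$ to $f$. The added term vanishes on $\mathcal C$. It has $-\nu_{t,1}$ as a subgradient at $x_t$, because $\nu_{t,1}\ge0$ and $\langle\nu_{t,1},x_t\rangle=0$. The trajectory calculation is unchanged, and the Lipschitz constant is at most $1+3.3/b\le K$.

## 4 Optimal robustness to misspecification

We now optimize over the schedule. Let
$$\alpha=1+\sqrt2,\qquad\varphi=\frac{1+\sqrt5}2,\qquad P_0=\frac{2\varphi^3}\alpha=3.509\ldots,$$
and
$$\kappa(P)=\frac14\Big(\ln\frac P{P_0}+\alpha+\varphi^2\Big)=\frac14\ln P+0.9442\ldots$$

**Theorem 2.** *There is an absolute constant $c_0$ such that, for all $P\ge P_0$ and $T\ge1$, with $\kappa=\kappa(P)$,*
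$$\Big(1-c_0(\kappa/T)^{1/8}\Big)\sqrt{\frac\kappa T}\ \le\ \inf_{\boldsymbol\eta\in(0,\infty)^T}\ \sup_{\rho\in[1,P]}r(\rho\boldsymbol\eta)\ \le\ e^{5\kappa/T}\sqrt{\frac\kappa T}.$$

The two sides agree to leading order whenever $\ln P=o(T)$. The upper bound is attained by an explicit non-increasing sequence. Its limiting shape has four phases: it decays linearly, then exponentially, then linearly again, and finally drops to $\sqrt2-1$ times its current value and decays linearly to zero.

The next theorem removes the need to know $P$. It covers both overestimation and underestimation.

**Theorem 3.** *Fix $T\ge1$.*

*(a) Let $(w_j)_{j\in\mathbb Z}$ be nonnegative with $\sum_jw_j\le1$. There is a sequence $\boldsymbol\eta$ such that $r(\rho\boldsymbol\eta)\le8/\sqrt{w_jT}$ for all $j$ and all $\rho\in[2^j,2^{j+1})$.*

*(b) For every sequence $\boldsymbol\eta$, the numbers $r_j=r(2^j\boldsymbol\eta)$ satisfy*
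$$\sum_{j:\ r_j\le1/208}\frac1{Tr_j^2}\le\frac83\cdot208^2.$$

**Corollary 2.** *Let $C:[1,\infty)\to(0,\infty)$ be non-decreasing. The following are equivalent.*

1. *There are a constant $K$ and sequences $\boldsymbol\eta^{(T)}$ such that $r(\rho\boldsymbol\eta^{(T)})\le KC(\rho)/\sqrt T$ for all $T$ and all $\rho\ge1$.*
2. $\displaystyle\int_1^\infty\frac{d\rho}{\rho\,C(\rho)^2}<\infty$.

*Proof.* The integral is finite exactly when $\sum_{j\ge0}C(2^j)^{-2}$ is finite. In that case, apply (a) with $w_j\propto C(2^j)^{-2}$ for $j\ge0$ and $w_j=0$ otherwise. Conversely, assume the first statement and fix $J$. For large $T$, all of $r_0,\dots,r_J$ are at most $1/208$. Then (b) bounds $\sum_{j=0}^JC(2^j)^{-2}$ independently of $J$. ∎

Thus the polynomial overheads of Corollary 1 can all be replaced by $O(\sqrt{\ln\rho}\,\ln\ln\rho)$, using one schedule per horizon. The order $\sqrt{\ln\rho}$, which Theorem 2 gives for a known range, cannot be achieved for all $\rho$ at once.

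### 4.1 Proof of Theorem 2

A *path* of length $\Lambda$ is a continuous, strictly increasing, piecewise $C^1$ function $y:[0,\Lambda]\to[0,\infty)$. Put
$$N(u)=\int_0^u(y')^2,\qquad J_\lambda(u)=\frac{\lambda^2}{y(u)^2}+N(u).$$
The path *covers* $[1,P]$ if $\min_uJ_\lambda(u)\le2\lambda$ for every $\lambda\in[1,P]$. The next lemma, proved in Section 4.2, identifies the shortest covering path that starts at zero.

**Lemma 3.** *Let $P\ge P_0$ and $\kappa=\kappa(P)$.*

*(a) There is a convex path $y_*$ of length $\kappa$ with $y_*(0)=0$ such that each $\lambda\in[1,P]$ has $J_\lambda(u)\le2\lambda$ for some $u\ge1$. On $[\frac12,\kappa]$ it satisfies $y_*'/y_*\le\frac52$.*

*(b) Every path that covers $[1,P]$ has length at least $\kappa-2y(0)$.*

*Proof of Theorem 2.*

**Upper bound.** Let $\delta=\kappa/(T+1)$ and define
$$V_t=\delta^{-1/4}\,y_*\big((T+2-t)\delta\big),\qquad\eta_t=V_{t+1}(V_t-V_{t+1}).$$
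These steps are non-increasing because $y_*$ is increasing and convex. We show that $r(\boldsymbol\eta/\lambda)\le e^{5\delta}\sqrt\delta$ for all $\lambda\in[1,P]$. The sequence $\boldsymbol\eta/P$ then satisfies the stated bound.

Since $r\le1$, we may assume $\delta\le\frac12$. Lemma 1 and the Cauchy–Schwarz inequality give
$$r(\boldsymbol\eta/\lambda)\le\frac{\sqrt\delta}{2\lambda}J_\lambda(j\delta)\qquad(1\le j\le T+1).$$
Take $u$ from Lemma 3(a) and $j=\lfloor u/\delta\rfloor$. Then $j\delta\ge\frac12$, and the bound on $y_*'/y_*$ yields
$$J_\lambda(j\delta)\le e^{5\delta}J_\lambda(u)\le2\lambda e^{5\delta}.\tag{8}$$
This proves the upper bound.

**Lower bound.** After rescaling a given sequence by $P$, we must bound $C=\sup_{\lambda\in[1,P]}r(\boldsymbol\eta/\lambda)$ from below. Lemma 2 shows that $C>0$. We may assume $C\le\sqrt{\kappa/T}$. By taking $c_0$ large, we may also assume that $\kappa/T$, and hence $C$, is below a small absolute constant. Set
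$$b=C^{-1/4},\qquad C_1=(1+25/b)C,\qquad C_2=\frac{C_1}{1-1/b-4C_1b^2}=C\big(1+O(C^{1/4})\big),$$
and define
$$F_\lambda(a)=\min_{0\le S\le S_1}\Big\{\frac{\lambda^2}{S+a}+\int_0^S\frac{\bar\eta(s)}{s+a}\,ds\Big\}.$$
The sorted profile of $\boldsymbol\eta/\lambda$ is $s\mapsto\bar\eta(\lambda s)/\lambda$. Lemma 2 therefore gives
$$F_\lambda(\lambda b)\le4C_1\lambda\qquad(1\le\lambda\le P).\tag{9}$$

We next make the shift independent of $\lambda$. We claim that
$$F_\lambda(b^2)\le4C_2\lambda\qquad(1\le\lambda\le P).\tag{10}$$
For $\lambda\le b$ this follows from (9), since $F_\lambda(a)$ decreases in $a$. We proceed by induction on $\lceil\log_b\lambda\rceil$.

Let $\lambda>b$. Let $S'$ attain $F_{\lambda/b}(b^2)$, and let $S$ attain $F_\lambda(\lambda b)$. The induction hypothesis gives
$$S'+b^2\ge\frac\lambda{4C_2b},\qquad\int_0^{S'}\frac{\bar\eta(s)}{s+b^2}\,ds\le\frac{4C_2\lambda}b.$$
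By the first inequality, $s+\lambda b\le(1+4C_2b^2)(s+b^2)$ for all $s\ge S'$. Evaluate the expression defining $F_\lambda(b^2)$ at $\max(S,S')$ and split the integral at $S'$. This gives
$$F_\lambda(b^2)\le\frac{4C_2\lambda}b+(1+4C_2b^2)\,4C_1\lambda=4C_2\lambda,$$
which proves (10).

Now define a path parametrically, for $0\le S\le S_1$, by
$$u=C_2^2\int_0^S\frac{ds}{\bar\eta(s)},\qquad y=\sqrt{2C_2(S+b^2)}.$$
Its length is $C_2^2T$ by (5). Since $y'=\bar\eta/(C_2y)$,
$$J_\lambda(u)=\frac1{2C_2}\Big(\frac{\lambda^2}{S+b^2}+\int_0^S\frac{\bar\eta(s)}{s+b^2}\,ds\Big).$$
By (10), the path covers $[1,P]$. Lemma 3(b) gives
$$C_2^2T\ge\kappa-2b\sqrt{2C_2}=\kappa-O(C^{1/4}).$$
Since $\kappa>1$ and $C^{1/4}\le(\kappa/T)^{1/8}$, the lower bound follows. ∎

### 4.2 Proof of Lemma 3

**(a)** Let $A=4/\alpha$ and $B=2P/\varphi^3$, so that $B/A=P/P_0\ge1$. Let
$$q_1=\frac1{2\sqrt A},\qquad q_0=\alpha q_1<1,\qquad q_2=\frac1{2\sqrt B}.$$
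Define $y=y_*$ by $y(0)=0$ and the slopes in the table. The last two columns follow by integrating $dN=y'\,dy$ and $du=dy/y'$, using $\alpha^2=2\alpha+1$.

| Piece | Range of $y^2$ | $y'$ | $N$ | Length |
|---|---|---|---|---|
| 1 | $[0,\alpha/2]$ | $1/q_0$ | $y/q_0$ | $\alpha^2/(4\sqrt2)$ |
| 2 | $[\alpha/2,A]$ | $1/q_1$ | $2\sqrt A\,y-A$ | $\frac12-\alpha/(4\sqrt2)$ |
| 3 | $[A,B]$ | $2y$ | $y^2$ | $\frac14\ln(P/P_0)$ |
| 4 | $[B,\varphi P/2]$ | $1/q_2$ | $2\sqrt B\,y-B$ | $\varphi^2/4-\frac12$ |

The lengths sum to $\kappa$, and the slope is non-decreasing. On piece 1, $y'/y=1/u$. On the other pieces, $y'/y\le4\sqrt2/\alpha<\frac52$.

Piece 1 ends at $u_1=\alpha^2/(4\sqrt2)>1$. There $N=2-2/\alpha$, so $J_1(u_1)=2$. At the end of piece 4, $N=2P-2P/\varphi$, so $J_P(\kappa)=2P$.

On pieces 2–4 we have $N\le y^2$. Hence $\{\lambda:J_\lambda(u)\le2\lambda\}$ is a nonempty interval, with endpoints $y^2\pm y\sqrt{y^2-N}$ that are continuous in $u$. The union of these intervals over $u\in[u_1,\kappa]$ is connected and contains $1$ and $P$. This proves (a).

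**(b)** Let $M$ be the measure on $[1,P]$ with an atom $q_0-q_1$ at $1$, density $\frac14\lambda^{-3/2}$ on $[A,B]$, and an atom $q_2$ at $P$. Its total mass is $q_0$. Put
$$k(\lambda)=M([\lambda,P])+M((\lambda,P]).$$
By Fubini's theorem, $M(U)^2=\int_Uk\,dM$ whenever $U$ has the form $[a,P]$ or $(a,P]$.

Given a covering path, let $u_\lambda$ minimize $J_\lambda$. Adding the optimality inequalities for $\lambda$ and $\lambda'$ gives
$$(\lambda^2-\lambda'^2)\big(y(u_\lambda)^{-2}-y(u_{\lambda'})^{-2}\big)\le0,$$
so $u_\lambda$ is non-decreasing in $\lambda$. Let $q(u)=M\{\lambda:u_\lambda>u\}$. Then
$$\begin{aligned}
\Lambda&\ge\int_0^\Lambda\big(2qy'-q^2(y')^2\big)\,du\\
&=\int\big(2y(u_\lambda)-k(\lambda)N(u_\lambda)\big)\,dM-2q_0y(0)\\
&\ge\int\Big(2y(u_\lambda)+\frac{k(\lambda)\lambda^2}{y(u_\lambda)^2}-2k(\lambda)\lambda\Big)dM-2q_0y(0)\\
&\ge\int\Big(3\big(k(\lambda)\lambda^2\big)^{1/3}-2k(\lambda)\lambda\Big)dM-2q_0y(0).
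\end{aligned}\tag{11}$$
The three inequalities use $(1-qy')^2\ge0$, the covering condition, and AM–GM.

The last integral does not depend on the path. To evaluate it, run the same calculation for $y_*$ with the following non-decreasing choice on the support of $M$. Take $u_1$ as in part (a), take $y_*(u_\lambda)^2=\lambda$ for $\lambda\in[A,B]$, and take $u_P=\kappa$.

Then $q=1/y_*'$ almost everywhere and $J_\lambda(u_\lambda)=2\lambda$, so the first two inequalities are equalities. The third is an equality when $y_*(u_\lambda)^3=k(\lambda)\lambda^2$. This holds because
$$k(1)=q_0+q_1=(\alpha/2)^{3/2},\qquad k(\lambda)=\lambda^{-1/2}\ \text{ on }[A,B],\qquad k(P)P^2=q_2P^2=(\varphi P/2)^{3/2}.$$
The last integral in (11) therefore equals $\kappa$. Since $q_0<1$, part (b) follows. ∎

### 4.3 Proof of Theorem 3

**(a)** Let $\tilde w_j=\sum_{i\le j}2^{i-j-1}w_i$ and $n_j=\lfloor T\tilde w_j\rfloor$. Then $\sum_jn_j\le T$.

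We choose the increments $V_t-V_{t+1}$ of Lemma 1 backward from $t=T+1$. Go through the indices $j$ with $n_j\ge1$ in decreasing order. For each, use a block of $n_j$ increments of size $2^{-j/2}n_j^{-3/4}$. Give the remaining increments arbitrary positive values.

Fix $\rho\in[2^j,2^{j+1})$ and let $\lambda=1/\rho$. If $Tw_j<2$, the claim follows from $r\le1$. Otherwise $n_j\ge1$, and every $i\ge j$ with $n_i\ge1$ satisfies
$$n_i\ge T\tilde w_i/2\ge2^{j-i}Tw_j/4.$$
Let $k$ be the index at which block $j$ is completed, so that $V_k^2\ge2^{-j}\sqrt{n_j}$. By Lemma 1 and $\lambda\le2^{-j}<2\lambda$,
$$\lambda\,r(\rho\boldsymbol\eta)\le\frac{2^j\lambda^2}{2\sqrt{n_j}}+\frac12\sum_{i\ge j,\ n_i\ge1}\frac{2^{-i}}{\sqrt{n_i}}\le\frac{2\lambda}{\sqrt{Tw_j}}\Big(\frac12+\sum_{l\ge0}2^{-l/2}\Big)\le\frac{8\lambda}{\sqrt{Tw_j}}.$$

**(b)** Apply Lemma 2 to $2^j\boldsymbol\eta$ with $b=1$, and call the resulting threshold $S^{(j)}$. Then $r_j\ge1/(104(S^{(j)}+1))$. Hence $r_j\le1/208$ implies $S^{(j)}\ge1/(208r_j)$.

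By the definition of the threshold, $s<2^{-j}S^{(j)}$ implies $4^js\,\bar\eta(s)\le1$. Using (5),
$$\sum_j\big(S^{(j)}\big)^2=\int_0^{S_1}2s\sum_{j:\ s<2^{-j}S^{(j)}}4^j\,ds\le\frac83\int_0^{S_1}\frac{ds}{\bar\eta(s)}=\frac83T.$$
Combining the two estimates proves (b). ∎

## 5 Convex and smooth setting

Now let $f$ be convex and $\beta$-smooth on $\mathbb R^d$, and replace the second-moment assumption with $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$. Write $R^{\rm sm}(\boldsymbol\eta)$ for the worst-case error over domains of diameter at most $D$.

**Theorem 4.** *Fix $D,\sigma,\beta>0$.*

*(a) For annealed $h$ and stepsizes (1) with $\sigma$ in place of $G$,*
$$\lim_{T\to\infty}\frac{\sqrt T}{D\sigma}R^{\rm sm}(\boldsymbol\eta)=\Psi_h(\gamma).$$

*(b) For $P\ge P_0$,*
$$\lim_{T\to\infty}\frac{\sqrt T}{D\sigma}\ \inf_{\boldsymbol\eta}\sup_{\rho\in[1,P]}R^{\rm sm}(\rho\boldsymbol\eta)=\sqrt{\kappa(P)}.$$

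*Proof.* Rescale so that $D=\sigma=1$. The objective in Lemma 2 is linear, and the variance of its oracle is at most the second moment. The lower bounds of Theorems 1 and 2 therefore apply unchanged.

For the upper bounds we use Theorem 1.2(i) of Condat and Richtárik (2026), specialized to projections. It states that if all $\eta_t\le1/\beta$ and $\|x_1-x^\star\|\le D$ for a minimizer $x^\star$ over $X$, then
$$\mathbb E[f(x_{T+1})-f(x^\star)]\le\frac{D^2}{4S_1}+\sum_{t=1}^T\frac{\sigma^2\eta_t^2}{4S_t-2\beta\eta_t^2}.$$
Apply this conditionally on $x_k$ and use $\eta_t\le S_t$. If $\max_t\eta_t\to0$, then uniformly in $k$,
$$R^{\rm sm}(\boldsymbol\eta)\le(1+o(1))\Big(\frac1{4S_k}+\sum_{t=k}^T\frac{\eta_t^2}{4S_t}\Big).\tag{12}$$

For (a), take $k=\lfloor\tau T\rfloor+1$ and $u_t=(t-1)/T$. Multiplied by $\sqrt T$, the bracket in (12) is at most
$$\frac1{4\gamma H(\tau)}+\frac\gamma{4T}\sum_{t=k}^T\frac{h(u_t)^2}{H(u_t)}.$$
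The function $h^2/H$ is continuous on $[0,1)$ and bounded by (4), so the second term tends to $\gamma Q(\tau)/4$. Taking the infimum over $\tau$ proves (a).

For (b), let $\delta=\kappa(P)/T$, $V_t=\delta^{-1/4}y_*((T+1-t)\delta)$ and $\eta_t=\frac12(V_t^2-V_{t+1}^2)$. Then
$$\max_t\eta_t=O(T^{-1/2}),\qquad S_t=\tfrac12V_t^2,\qquad\frac{\eta_t^2}{4S_t}\le\tfrac12(V_t-V_{t+1})^2.$$
For the sequence $\boldsymbol\eta/\lambda$, the bracket in (12) is thus at most $\frac{\sqrt\delta}{2\lambda}J_\lambda((T+1-k)\delta)$. By (8), for each $\lambda\in[1,P]$ some $k$ makes this at most $e^{5\delta}\sqrt\delta$. The sequence $\boldsymbol\eta/P$ then proves (b). ∎

## 6 Conclusion and limitations

For an annealed schedule on a bounded domain, the worst-case error is determined, to leading order, by the best suffix of the run. The construction behind this fact also gives the exact price $\sqrt{\kappa(P)}$ of a factor-$P$ uncertainty in the scale, and an integral test for what is achievable when the uncertainty is unbounded.

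The hard instances have dimension growing with $T$, so better constants may hold in low dimension. The results concern the last iterate under deterministic, predetermined stepsizes. We did not compute the optimum for $P<P_0$, where the asymptotic coefficient is at most $\sqrt{\kappa(P_0)}<1.13$, and the exponent $1/8$ in Theorem 2 is not optimized. The smooth results keep $\beta$ and $\sigma$ fixed as $T$ grows, so they do not cover the nearly noiseless regime.
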